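# Exact parameter regions for the LP-Newton method under Hölder metric subregularity, with and without a trust region

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the parameters for which the LP($\eta,\theta$)-Newton method of Becher, Fernández and Ramos is guaranteed to converge superlinearly near a possibly nonisolated zero of a piecewise smooth mapping over a polyhedron. We work under their hypotheses: selection mappings with Hölder smoothness $\alpha\in(0,1]$, two structural conditions on these mappings, and an error bound of order $q>1/(1+\alpha)$. For every $q<1$, the region of the trust-region method is strictly larger than that of the pure method. Inside each region, the worst-case asymptotic order does not depend on $q$. The convergence results hold in all norms, and matching counterexamples are given in the $\ell_\infty$ norm. For Lipschitz Jacobians and the classical parameters, quadratic convergence is guaranteed exactly when $q>3/4$ without the trust region, and exactly when $q>2/3$ with it. Polynomial systems exhibit the failure at both thresholds.

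**Keywords:** constrained equations, LP-Newton method, trust region, Hölderian error bound, order of convergence

## 1 Introduction

Complementarity problems, Karush-Kuhn-Tucker systems and systems of inequalities can all be written, with the help of slack variables, in the form

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is a polyhedron and $F:\mathbb R^n\to\mathbb R^m$ is piecewise smooth. The solution set $Z$ often has nonisolated points. The usual substitute for nonsingularity is then the *error bound condition* (EBC) $\operatorname{dist}(x,Z)\le\omega\|F(x)\|$. Together with suitable smoothness conditions, it gives quadratic convergence of the Levenberg-Marquardt (LM) method [12, 6] and of the LP-Newton method [4], which was globalized by a line search in [7].

Much recent work replaces the EBC by the *Hölderian error bound* $\operatorname{dist}(x,Z)\le\omega\|F(x)\|^q$ and allows $\alpha$-Hölder Jacobians. We mention [1] for the LM method, [11] for its inexact version and [10] for proximal Newton methods. The orders of convergence proved in these papers are at most $q(1+\alpha)$. For an isolated zero of a smooth unconstrained system, $q(1+\alpha)>1$ already forces the EBC [1, Proposition 1]. This implication fails for (1), as our examples show. In a different direction, [8] proves that the LP-Newton method can be attracted by solutions that violate the EBC, under a 2-regularity condition.

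Becher, Fernández and Ramos [3] adapted the LP-Newton method to the Hölderian setting by means of two exponents $\eta,\theta$, and globalized it with a trust region. The iterates depend on these exponents only through $s:=\eta-\theta$. With $p:=1+\alpha$, Theorems 4.4 and 4.6 of [3] give superlinear convergence, of order at most $pq$, for $1-q<s<pq-1/p$. The same interval appears for the damping exponent in [10, Theorem 2.4]. In this interval the trust region is inactive near the solution, so the pure and the globalized methods coincide there.

This leaves a natural question: *do the two methods have the same region of fast local convergence?* We show that they do not, by computing both regions. Set

$$s_1:=pq-\frac1p,\qquad s_2:=\min\Big\{p-\frac1p,\ pq-\frac{1-q}{\alpha}\Big\},\qquad s_3:=pq, \tag{2}$$

and

$$\nu(s):=\min\{1+s,\ p(p-s)\}.$$

Under the four assumptions of [3], with $\alpha\in(0,1]$ and $pq>1$, the worst-case local behaviour is the following (Theorems 3.3 and 4.3).

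| $s=\eta-\theta$ | Pure method | Trust-region method |
|---|---|---|
| $0<s<s_1$ | order $\nu(s)$ | order $\nu(s)$ |
| $s_1\le s<s_2$ | may cycle | order $\nu(s)$ |
| $s_2\le s<s_3$ | may cycle | linear |
| $s_3\le s$ | may cycle | iterates may fail to converge |

The rates refer to $\|F(x^k)\|$. They are asymptotic, with constants that may depend on the sequence. They hold in any norms, and every entry is attained in the $\ell_\infty$ norm.

The second row is nonempty whenever $q<1$. In it, each run of the trust-region method eventually takes only pure steps, although the pure method can cycle arbitrarily close to the solution. The first row also improves on [3]: the restriction $s>1-q$ disappears, and the order does not involve $q$. For instance, with $\alpha=1$, $(\eta,\theta)=(2,1)$ and $q>3/4$, the results of [3] yield the order $4q-2$, while the true order is $2$.

The paper is arranged as follows. Section 2 recalls the algorithms and the assumptions. In Section 3, we show that the EBC can fail only inside a cusp around $Z$, and we deduce the convergence results. Section 4 proves that these results are sharp. Polynomial examples for the classical parameters are in Section 5, and Section 6 contains some final remarks.

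## 2 Basic definitions and preliminary considerations

The norms on $\mathbb R^n$ and $\mathbb R^m$ are arbitrary unless specified, and $\mathbb B(x,\varepsilon)$ is a closed ball. The letters $c,C$ denote positive constants that may change from line to line. We write $a_k\asymp b_k$ if $a_k=O(b_k)$ and $b_k=O(a_k)$. A sequence $a_k\to0$ has *Q-order* $\nu$ if $a_{k+1}=O(a_k^\nu)$. It has *R-order* $\nu$ if it is bounded by a sequence with Q-order $\nu$.

The mapping $F$ is continuous, and there are finitely many continuously differentiable *selection mappings* $F^j$, with Jacobians $G_j$, such that

$$\mathcal A(x):=\{j\mid F^j(x)=F(x)\}$$

is nonempty for every $x$. Such a mapping is locally Lipschitz [5, Lemma 4.6.1]. We put

$$r(x):=\|F(x)\|,\qquad \delta(x):=\operatorname{dist}(x,Z),\qquad r_k:=r(x^k),\qquad \delta_k:=\delta(x^k).$$

Let $x\in\Omega\setminus Z$, $\varrho>0$ and $\emptyset\ne\mathcal A\subseteq\mathcal A(x)$. The subproblem of [3] minimizes $\gamma$ over $(d,\gamma)$ subject to

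$$\|F(x)+G_j(x)d\|\le\gamma\, r(x)^\eta\quad(j\in\mathcal A),\qquad \|d\|\le\gamma\varrho\, r(x)^\theta,\qquad x+d\in\Omega.$$

Only $s=\eta-\theta$ matters here, as the rescaling in [3, Section 5] shows. Indeed, $\tau:=\gamma\, r(x)^\eta$ is the optimal value of

$$\min_{d:\ x+d\in\Omega}\ \max\Big\{\max_{j\in\mathcal A}\|F(x)+G_j(x)d\|,\ \mu\|d\|\Big\},\qquad \mu:=\frac{r(x)^s}{\varrho}. \tag{3}$$

The *predicted reduction* is $\Delta:=r(x)-\tau\ge0$. We keep $\eta,\theta$ fixed along the iterations, and any solution of (3) may be used.

**Algorithm 1** (pure method). Take $\varrho_0>0$ and $x^0\in\Omega$. For $k=0,1,\dots$:

1. Stop if $r_k=0$. Otherwise choose $\emptyset\neq\mathcal A_k\subseteq\mathcal A(x^k)$.
2. Find a solution $d^k$ of (3) for $(x^k,\varrho_0,\mathcal A_k)$, and set $x^{k+1}=x^k+d^k$.

**Algorithm 2** (trust-region method). Take also $\sigma,\beta\in(0,1)$. For $k=0,1,\dots$:

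1. Stop if $r_k=0$. Otherwise choose $\emptyset\neq\mathcal A_k\subseteq\mathcal A(x^k)$ and set $\varrho=\varrho_0$.
2. Solve (3) for $(x^k,\varrho,\mathcal A_k)$, obtaining $d^k$ and $\Delta_k$. Stop if $\Delta_k=0$.
3. Set $x^{k+1}=x^k+d^k$ if
$$r(x^k+d^k)\le r_k-\sigma\Delta_k. \tag{4}$$
Otherwise replace $\varrho$ by $\beta\varrho$, add to $\mathcal A_k$ an index of $\mathcal A(x^k+d^k)\cap\mathcal A(x^k)$ if there is one, and return to Step 2.

Fix $\bar x\in Z$. The following hypotheses are those of [3].

**Assumption 1.** $\|F(x)\|\le\|F^j(x)\|$ for all $j$ and all $x\in\Omega$.

**Assumption 2.** There is $\omega>0$ such that $\delta(x)\le\omega\, r(x)^q$ for all $x\in\Omega$ near $\bar x$.

**Assumption 3.** There is $K>0$ such that
$$\|F^j(y)-F^j(x)-G_j(x)(y-x)\|\le K\|y-x\|^{1+\alpha}$$
for all $j$, and all $x\in\Omega\setminus Z$ and $y\in\Omega$ near $\bar x$.

**Assumption 4.** $\mathcal A(z)=\mathcal A(\bar x)$ for all $z\in Z$ near $\bar x$.

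Assumptions 1, 3 and 4 hold when there is a single selection mapping and its Jacobian is $\alpha$-Hölder near $\bar x$. Throughout the paper,

$$\alpha\in(0,1],\qquad p=1+\alpha,\qquad 1/p<q\le1.$$

Nothing superlinear can be guaranteed for $q\le1/p$. Indeed, for $F(x)=|x|^p$ on $\mathbb R$, every step from $x>0$ satisfies $x+d\ge(1-1/p)x$.

The numbers in (2) satisfy
$$1-q<1-1/p<s_1\le s_2<s_3,$$
and $s_1<s_2$ exactly when $q<1$. Moreover, $\nu(s)=1+s$ for $s\le\alpha$ and $\nu(s)=p(p-s)$ for $s\ge\alpha$. In particular $\nu(s)\le p$.

We fix $\varepsilon_0>0$ such that, on $\mathbb B(\bar x,2\varepsilon_0)$, Assumptions 2 to 4 hold, $F$ is Lipschitz, $r\le1$ and $\mathcal A(x)\subseteq\mathcal A(\bar x)$. Thus, for $x$ and $z$ in this ball,

$$z\in Z,\quad j\in\mathcal A(x)\quad\Longrightarrow\quad F^j(z)=0. \tag{5}$$

The polyhedrality of $\Omega$ enters through the following form of Hoffman's bound.

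**Lemma 2.1** ([9]). *For every matrix $A$ with $n$ columns there is $C>0$, depending only on $A$, $\Omega$ and the norms, such that*
$$\operatorname{dist}\big(x,\{y\in\Omega\mid Ay=Az\}\big)\le C\|A(x-z)\|\qquad\text{for all }x,z\in\Omega.$$

## 3 Local convergence

As in the analysis of the LM method in [6], we first prove convergence and then improve the rate by using the Jacobian at the limit point.

### 3.1 Where the error bound condition can fail

For $q<1$ define
$$\kappa:=\frac{q\alpha}{1-q}.$$
The condition $pq>1$ is equivalent to $\kappa>1$. The next result says that, near a solution $\hat x$, the EBC holds outside a cusp of the form $\{x\mid\delta(x)\le C\|x-\hat x\|^\kappa\}$.

**Proposition 3.1.** *Let Assumptions 1 to 4 hold with $q<1$, and let $\hat x\in Z\cap\mathbb B(\bar x,\varepsilon_0)$. There is $C>0$ such that, for all $x\in\Omega$ near $\hat x$,*

$$\delta(x)\le C\big(r(x)+\|x-\hat x\|^\kappa\big). \tag{6}$$

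*Proof.* We may assume that $\hat x$ lies in the closure of $\Omega\setminus Z$, since otherwise $\delta=0$ on $\Omega$ near $\hat x$. By continuity, the inequality in Assumption 3 then holds with base point $\hat x$ as well.

Take $x\in\Omega\setminus Z$ near $\hat x$, a nearest point $z\in Z$, and $j\in\mathcal A(x)$. Write
$$e=\|x-\hat x\|,\qquad \delta=\delta(x)\le e,\qquad r=r(x),\qquad G=G_j(x),\qquad \hat G=G_j(\hat x).$$
By (5), $F^j(z)=F^j(\hat x)=0$. There are finitely many indices, so the constants below can be chosen independently of $j$.

We first compare $G$ with $\hat G$. On $\Omega\cap\mathbb B(\hat x,e)$, each of the affine maps $y\mapsto F^j(x)+G(y-x)$ and $y\mapsto\hat G(y-\hat x)$ differs from $F^j$ by at most $K(2e)^p$. By convexity, for $e\le 1$ this set contains a ball of radius $ce$ of the affine hull of $\Omega$. Evaluating the difference of the two maps at the centre and on the boundary of that ball gives

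$$\|(G-\hat G)v\|\le Ce^\alpha\|v\|\qquad\text{for all }v\in\operatorname{span}(\Omega-\Omega). \tag{7}$$

Assumption 3 gives $\|G(z-x)\|\le r+K\delta^p$. Since $\delta^p\le e^\alpha\delta$, it follows from (7) that $\|\hat G(z-x)\|\le r+Ce^\alpha\delta$.

Let $y$ be a point nearest to $x$ in the polyhedron $\{y\in\Omega\mid\hat Gy=\hat Gz\}$. This polyhedron contains $z$. Using also Lemma 2.1, we get
$$\|y-x\|\le\delta\qquad\text{and}\qquad\|y-x\|\le C(r+e^\alpha\delta).$$

Now use Assumption 1, then Assumption 3 twice with base point $x$, and finally (7):
$$r(y)\le\|F^j(y)-F^j(z)\|\le\|G(y-z)\|+2K\delta^p=\|(G-\hat G)(y-z)\|+2K\delta^p\le Ce^\alpha\delta.$$

Assumption 2 at $y$ therefore yields
$$\delta\le\|x-y\|+\omega\, r(y)^q\le C\big(r+(e^\alpha\delta)^q\big).$$
Hence either $\delta\le2Cr$ or $\delta^{1-q}\le2Ce^{\alpha q}$. In both cases (6) holds. $\square$

### 3.2 Estimates for one step

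For the subproblem (3) at $x$, define
$$\ell:=\max\{\delta(x),\ K\delta(x)^p/\mu\},\qquad b(\xi):=\min\{\xi,\ p\xi-s\}.$$
If $s<s_3$ and $\xi\in[q,1]$, then $b(\xi)\in(0,1]$. For $\varrho\le\varrho_0$ and $r(x)\le1$, the definition of $\mu$ gives

$$\delta(x)\le C\,r(x)^\xi\quad\Longrightarrow\quad\ell\le C'\,r(x)^{b(\xi)}, \tag{8}$$

where $C'$ depends only on $C$, $K$, $p$ and $\varrho_0$. By Assumption 2, this applies with $\xi=q$ near $\bar x$.

Part (a) below is the usual comparison with the step to a nearest solution; see [4] and [3, Proposition 4.1]. Part (b) also covers steps that are much shorter than $\delta(x)$.

**Proposition 3.2.** *Let Assumptions 1 to 4 hold and $s<s_3$. There is $\varepsilon_1\in(0,\varepsilon_0]$ such that the following holds for all $x\in\mathbb B(\bar x,\varepsilon_1)\cap\Omega\setminus Z$, all $\varrho\in(0,\varrho_0]$, all $\emptyset\ne\mathcal A\subseteq\mathcal A(x)$ and all solutions $d$ of (3). Here $r=r(x)$ and $\delta=\delta(x)$.*

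*(a) $\tau\le\mu\ell$, $\ \|d\|\le\ell$, and $r(x+d)\le\tau+K\|d\|^p$.*

*(b) $\Delta/r\ge\min\{1/2,\ r/(4\mu\delta)\}$ and $\|d\|\le4\ell\Delta/r$.*

*(c) The test (4) holds if $4K\ell^p\le(1-\sigma)r$. This is the case if $\mu\ge K\delta^\alpha$, and it is always the case if $s<s_1$.*

*Proof.* Since $pq>1$ and $b(q)>0$, Assumption 2 and (8) allow us to choose $\varepsilon_1$ so that

$$4K\delta^p\le\beta(1-\sigma)r\qquad\text{and}\qquad\ell\le\varepsilon_0. \tag{9}$$

If $s<s_1$, then $p\,b(q)>1$, and we also require $4K\ell^p\le(1-\sigma)r$.

Let $z\in Z$ be nearest to $x$. By (5) and Assumption 3, $\|F(x)+G_j(x)(z-x)\|\le K\delta^p$ for every $j\in\mathcal A$.

(a) The step $z-x$ is feasible, so $\tau\le\max\{K\delta^p,\mu\delta\}=\mu\ell$. Hence $\|d\|\le\tau/\mu\le\ell$. In particular $x+d\in\mathbb B(\bar x,2\varepsilon_0)$, and the last inequality follows from Assumptions 1 and 3.

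(b) Suppose that $\mu\delta\le r/2$. By (a) and (9), $\tau\le r/2$. Thus $\Delta\ge r/2$ and $\|d\|\le\ell\le2\ell\Delta/r$.

Otherwise put $t=r/(2\mu\delta)<1$. The feasible step $t(z-x)$ satisfies $\mu\|t(z-x)\|=r/2$. Its linearized residuals are at most $(1-t)r+tK\delta^p\le(1-t/2)r$. Therefore $\Delta/r\ge t/2=r/(4\mu\delta)$, and $\|d\|\le r/\mu\le4\delta\Delta/r$.

(c) By (a) and (b),
$$r(x+d)\le r-\Delta+K\ell^\alpha\|d\|\le r-\Delta+4K\ell^p\Delta/r,$$
which proves the first claim. If $\mu\ge K\delta^\alpha$, then $\ell=\delta$ and (9) applies. The case $s<s_1$ follows from the choice of $\varepsilon_1$. $\square$

### 3.3 The order of convergence

We can now prove the main result of this section.

**Theorem 3.3.** *Let Assumptions 1 to 4 hold at $\bar x$, with $\alpha\in(0,1]$ and $1/p<q\le1$. Consider Algorithm 1 with $s<s_1$, or Algorithm 2 with $s<s_3$. If $x^0\in\Omega$ is sufficiently close to $\bar x$, every run either stops at a solution or converges to some $\hat x\in Z$. An infinite run has the following properties.*

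1. *If $0<s<s_1$ for Algorithm 1, or $0<s<s_2$ for Algorithm 2, then $\delta_k\asymp r_k$, and both sequences have Q-order $\nu(s)>1$. The errors $\|x^k-\hat x\|$ have R-order $\nu(s)$, and Q-order $\nu(s)$ if $s\le\alpha$. Algorithm 2 rejects only finitely many steps.*
2. *If $s_2\le s<s_3$, Algorithm 2 satisfies $r_{k+1}\le(1-\sigma/2)r_k$ for all large $k$.*

*Proof.* For $s<s_1$ the two algorithms coincide in $\mathbb B(\bar x,\varepsilon_1)$, by Proposition 3.2(c). It is therefore enough to study Algorithm 2. We divide the proof into three parts.

a) *The sequence converges.* Let $x^k\in\mathbb B(\bar x,\varepsilon_1)\setminus Z$. By Proposition 3.2, the predicted reductions are positive, and a step can be rejected only while $\mu<K\delta_k^\alpha$. Hence a step is accepted after finitely many trials, with
$$\mu\le\max\{r_k^s/\varrho_0,\ K\delta_k^\alpha/\beta\}.$$
Proposition 3.2(b) and (9) then give

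$$\frac{\Delta_k}{r_k}\ge\min\Big\{\frac12,\ \frac{\varrho_0\,r_k^{1-s}}{4\delta_k}\Big\}. \tag{10}$$

Suppose that $\delta_k\le Cr_k^\xi$ for some $\xi\in[q,1]$, and write $b=b(\xi)$. By Proposition 3.2(b), (8), (4) and the concavity of $t\mapsto t^b$,

$$\|d^k\|\le C\,r_k^{b-1}(r_k-r_{k+1})\le\frac Cb\big(r_k^b-r_{k+1}^b\big). \tag{11}$$

These bounds telescope, as in the Kurdyka-Łojasiewicz analysis of descent methods [2].

For $\xi=q$ the constants do not depend on the run. Thus $\|x^{k+1}-x^0\|\le Cr_0^{b(q)}$ as long as $x^0,\dots,x^k\in\mathbb B(\bar x,\varepsilon_1)$. If $x^0$ is close enough to $\bar x$, induction shows that all iterates stay in this ball, and that an infinite run converges to a point $\hat x$.

If $r(\hat x)>0$, then (10) bounds $\Delta_k$ away from zero, which contradicts (4). Hence $\hat x\in Z$.

If $s\ge s_2$, then $s+q>1$, and Assumption 2 shows that the minimum in (10) equals $1/2$ for large $k$. This proves item 2.

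b) *If $0<s<s_2$, then $\delta_k=O(r_k)$.* We may assume $q<1$. Since $(1-q)/\alpha=q/\kappa$, we have $s<pq-q/\kappa$. Consequently
$$\Lambda:=\kappa\min\{1,\ p-s/q\}>1.$$

Suppose that $\delta_k=O(r_k^\xi)$ for some $\xi\in[q,1]$. Summing (11) from $k$ to infinity gives

$$\|x^k-\hat x\|=O\big(r_k^{b(\xi)}\big). \tag{12}$$

Moreover, $\kappa\, b(\xi)=\kappa\xi\min\{1,p-s/\xi\}\ge\Lambda\xi$. Inserting (12) in Proposition 3.1, we obtain
$$\delta_k=O\big(r_k^{\min\{1,\Lambda\xi\}}\big).$$
Starting from $\xi=q$, finitely many repetitions lead to $\xi=1$. Since $F$ is Lipschitz, $\delta_k\asymp r_k$.

c) *The rate.* By (8) with $\xi=1$, the first trial at $x^k$ has $\ell=O(r_k^{b(1)})$. Since $s<p-1/p$, we have $p\,b(1)>1$. By Proposition 3.2(c), this trial is accepted for all large $k$. Proposition 3.2(a) then gives
$$r_{k+1}\le\max\{r_k^s\delta_k/\varrho_0,\ K\delta_k^p\}+K\ell^p=O\big(r_k^{1+s}+r_k^p+r_k^{p(p-s)}\big)=O\big(r_k^{\nu(s)}\big).$$
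The same order holds for $\delta_k$.

Finally, (12) with $\xi=1$ gives the R-order of the errors. If $s\le\alpha$, then $b(1)=1$, so $\|x^k-\hat x\|\asymp r_k$ and the Q-order follows. $\square$

**Remark 1.** Every tail of a run of Algorithm 2 is again a run. So, for $s<s_3$, the conclusions hold for any run that has $\bar x$ as a limit point, wherever it starts. The constants in item 1 may depend on the run, through Proposition 3.1. In this respect the theorem differs from the estimates of [3], which give a lower order when $q<1$ but are uniform near $\bar x$.

## 4 Sharpness of the regions

In this section and the next, all norms are $\ell_\infty$ norms. We first show that the method can be made to follow prescribed Newton steps, provided that their length is $O(\delta^p/r^s)$. This is done by appending equations that do not change the solution set.

**Lemma 4.1.** *Let $H:\mathbb R^n\to\mathbb R$ have a locally $\alpha$-Hölder gradient, and let $Z=\{x\in\Omega\mid H(x)=0\}\neq\emptyset$. Let $\{x^k\}\subset\Omega\setminus Z$ be bounded, and let $x^k_+\in\Omega$ satisfy $\|x_+^k-x^k\|\le1$. Suppose that*

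*(i) there is $c\in(0,1]$ such that $\|x^i-x^k\|\ge c\,\delta_k$ whenever $i\ne k$;*

*(ii) $H(x^k)+H'(x^k)(x_+^k-x^k)=0$;*

*(iii) $|H(x^k)|^s\|x_+^k-x^k\|=O(\delta_k^p)$ and $\delta_k^p=o(|H(x^k)|)$.*

*Then there is $h:\mathbb R^n\to\mathbb R^{2n}$, vanishing on $Z$ and with $\alpha$-Hölder Jacobian, such that $F=(H,h)$ has the following properties for all large $k$. First, $\|F(x^k)\|=|H(x^k)|$. Second, at every $x\in\Omega$ in a neighbourhood of $x^k$, problem (3) with $\varrho=\varrho_0$ has the unique solution $d=x_+^k-x$.*

*Proof.* Choose $M>0$ so that $\tau_k:=M\delta_k^p$ satisfies

$$|H(x^k)|^s\|x_+^k-x^k\|<\varrho_0\tau_k\qquad\text{for all }k. \tag{13}$$

By (i), the open balls with centres $x^k$ and radii $c\delta_k/2$ are pairwise disjoint, and they do not meet $Z$. They lie in a bounded set, so $\delta_k\to0$.

Let $\chi$ be a smooth function supported in the open unit ball and equal to $1$ near the origin. With $\mathbf 1=(1,\dots,1)\in\mathbb R^n$, set
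$$h_k(x)=\tau_k\,\chi\Big(\frac{2(x-x^k)}{c\,\delta_k}\Big)\big(\mathbf 1+x-x_+^k,\ \mathbf 1-x+x_+^k\big),\qquad h=\sum_kh_k.$$

The derivative of order $i$ of $h_k$ is $O(\delta_k^{p-i})$ for $i=0,1,2$. Hence, uniformly in $k$,
$$\|h_k'(x)-h_k'(y)\|\le C\min\{\delta_k^\alpha,\ \delta_k^{\alpha-1}\|x-y\|\}\le C\|x-y\|^\alpha.$$
The supports are disjoint, so the series converges uniformly together with its first derivatives. At most two terms contribute to $h'(x)-h'(y)$. Thus $h'$ is $\alpha$-Hölder, and clearly $h=0$ on $Z$.

For large $k$, (iii) gives $\|h(x^k)\|\le2\tau_k\le|H(x^k)|$. This is the first property.

Near $x^k$ the mapping $h$ is affine, and there
$$\|h(x)+h'(x)d\|=\tau_k\big(1+\|x+d-x_+^k\|\big).$$
So the objective of (3) exceeds $\tau_k$ unless $d=x_+^k-x$. For this $d$, the other two terms, $|H(x)+H'(x)d|$ and $\mu\|d\|$, are smaller than $\tau_k$ at $x=x^k$, by (ii) and (13). By continuity, they remain so for $x$ near $x^k$. $\square$

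The mapping $F=(H,h)$ has the solution set $Z$ and satisfies Assumptions 1, 3 and 4. Since $\|F\|\ge|H|$, it inherits Assumption 2 from $H$. Also, $\Delta_k\le r_k$, so Algorithm 2 accepts any step with $r(x^k+d^k)\le(1-\sigma)r_k$.

Next we construct equations whose error bound has exactly the order $q$.

**Lemma 4.2.** *Let $q<1$ and $N:=\alpha+\kappa$, so that $N=\kappa/q=\alpha/(1-q)>p$. Let $\varphi:\mathbb R\to\mathbb R$ have a locally $\alpha$-Hölder derivative, with $a^N\le\varphi(a)\le3a^N$ for $a\ge0$. Set*

$$H(a,u,t)=(a^2+u^2)^{\alpha/2}u-\varphi(a)-t,\qquad\Omega=\mathbb R^3_+. \tag{14}$$

*Then $H$ has a locally $\alpha$-Hölder gradient and satisfies Assumption 2 at the origin. Moreover, for $x=(a,0,t)$ with $a\downarrow0$ and $0\le t=O(a^N)$,*

$$|H(x)|\asymp a^N,\qquad\delta(x)\asymp a^\kappa. \tag{15}$$

*Proof.* The function $\psi(a,u)=(a^2+u^2)^{\alpha/2}u$ is positively homogeneous of degree $p$ and smooth away from the origin. Therefore its gradient is $\alpha$-Hölder. Also $\partial_u\psi\ge a^\alpha$ for $a\ge0$.

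Let $x=(a,u,t)\in\Omega$ be near the origin, and put $g=\varphi(a)-\psi(a,u)$. If $g\le0$, the solution $(a,u,-g)$ is at distance $|H(x)|$ from $x$.

If $g>0$, then $|H(x)|=g+t$ and $g\le3a^N$. There is a solution $(a,u',0)$ with
$$0<u'-u\le g/a^\alpha\le3g^{1-\alpha/N}=3g^q.$$
In both cases $\delta(x)\le3|H(x)|^q$.

In (15), only the lower bound for $\delta(x)$ remains to be proved. Let $(a',u',t')\in Z$ be within distance $a/2$ of $(a,0,t)$. Then
$$(a/2)^N\le\varphi(a')\le\psi(a',u')\le(2a)^\alpha u',$$
so $u'\ge ca^\kappa$. Since $\kappa>1$, it follows that $\delta(x)\ge ca^\kappa$ for small $a$. $\square$

By (15), the exponent $\kappa$ in Proposition 3.1 cannot be increased. We now state the main result of this section.

**Theorem 4.3.** *Let $\alpha\in(0,1]$, $q\in(1/p,1]$, $s>0$, $\varrho_0>0$ and $\sigma,\beta\in(0,1)$ be given, and use $\ell_\infty$ norms. In each case below there is a problem (1), with $F$ continuously differentiable, that satisfies Assumptions 1 to 4 at $\bar x=0$. For this problem there are starting points arbitrarily close to $0$ from which every subproblem has a unique solution and the stated behaviour occurs.*

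1. *If $s<p-1/p$, both algorithms converge to $0$ with $r_{k+1}\asymp r_k^{\nu(s)}$.*
2. *If $s\ge s_1$, Algorithm 1 alternates between two points that are not solutions.*
3. *If $s\ge s_2$, Algorithm 2 converges to $0$, and $r_{k+1}/r_k$ is a constant in $(0,1)$.*
4. *If $s\ge s_3$, the sequence generated by Algorithm 2 has two distinct limit points.*

*Proof.* We apply Lemma 4.1 either to (14) or to

$$H(a,w)=w-|a|^p,\qquad\Omega=\mathbb R^2. \tag{16}$$

For (16), $\delta\asymp|H|$ on bounded sets, so Assumption 2 holds for every $q\le1$.

In all cases below $H(x^k)\to0$ and $\delta_k=O(|H(x^k)|^q)$. Since $pq>1$, this gives the second condition in (iii). We discard finitely many initial terms whenever necessary.

a) *The exact order, and linear convergence for $s\ge p-1/p$.* For $s\le\alpha$, take $F(x)=x$ on $\mathbb R$, as in [3, Example 3.1]. Both algorithms send $x>0$ to $x^{1+s}/(\varrho_0+x^s)$. This proves item 1 in that range.

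Let $s>\alpha$, and put $\bar\nu=\max\{1,p(p-s)\}\le p$. Take $0<\lambda\le\min\{1/2,1-\sigma\}$ and $a_0=1$. For (16), define
$$a_{k+1}=\lambda a_k^{\bar\nu},\qquad w_{k+1}=a_k^p+pa_k^\alpha(a_{k+1}-a_k),$$
and set $x^k=(a_k,w_k)$, $x_+^k=x^{k+1}$ for $k\ge1$. Condition (ii) holds by construction. Moreover,
$$|H(x^k)|=a_{k-1}^p\,f(a_k/a_{k-1}),\qquad f(t)=t^p-1-p(t-1).$$
The function $f$ is positive on $[0,1/2]$, so $\delta_k\asymp|H(x^k)|\asymp a_{k-1}^p$.

For $i\neq k$ we have $|a_i-a_k|\ge a_k/2\ge ca_{k-1}^p$, which gives (i). The step length is $O(a_k+a_{k-1}^p)=O(a_{k-1}^{\bar\nu})$. Hence (iii) follows from $ps+\bar\nu\ge p^2$.

If $s<p-1/p$, then $\bar\nu=\nu(s)>1$ and $r_{k+1}\asymp r_k^{\nu(s)}$. Otherwise $\bar\nu=1$ and $r_{k+1}=\lambda^pr_k$. In both cases the steps are accepted for large $k$. This proves item 1, and item 3 for $s\ge p-1/p$.

b) *Linear convergence inside the cusp.* The remaining case of item 3 has $q<1$ and $s\ge pq-(1-q)/\alpha=pq-1/N$. Use (14) with $\varphi(a)=|a|^N$. Take $0<\lambda\le\min\{1-1/N,1-\sigma\}$, and set
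$$a_k=\lambda^k,\qquad t_k=\big(N(1-\lambda)-1\big)a_{k-1}^N,\qquad x^k=(a_k,0,t_k),\qquad x^k_+=x^{k+1}.$$
These points lie in $\Omega$ and satisfy (ii).

Condition (i) follows from (15), because $|a_i-a_k|\ge(1-\lambda)a_k$ for $i\ne k$ and $\kappa>1$. The step length is $O(a_k)$. By (15), condition (iii) holds if $Ns+1\ge p\kappa$, which is our hypothesis on $s$. Finally, $r_{k+1}=\lambda^Nr_k$, so every step is accepted.

c) *Cycles.* Let $s\ge s_1$. Suppose first that $q=1$. Use (16) and the pairs of points
$$\big(\pm a,\ (1-2p)a^p\big),\qquad a=2^{-i},\quad i=1,2,\dots,$$
each point being sent to the other one in its pair. Condition (ii) is immediate. At these points $|H|=2pa^p$ and the step length is $2a$. Thus (i) holds, and (iii) follows from $ps+1\ge p^2$.

Now let $q<1$. Put $\zeta=N/p-1>0$ and use (14) with
$$\varphi(a)=|a|^N\big(2+\sin|a|^{-\zeta}\big),\qquad\varphi(0)=0.$$
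For $0<a\le1$ we have
$$|\varphi'(a)|\le Ca^{\alpha(1+\zeta)},\qquad|\varphi''(a)|\le Ca^{(\alpha-1)(1+\zeta)}.$$
Given $0\le a'<a\le1$, use the first bound if $a-a'\ge a^{1+\zeta}/2$. Otherwise $a'\ge a/2$, and we use the second. Either way $|\varphi'(a)-\varphi'(a')|\le C(a-a')^\alpha$, so Lemma 4.2 applies.

Let $a_k=(k\pi)^{-1/\zeta}$. Pair the indices by $k'=k+1$ for odd $k$ and $k'=k-1$ for even $k$. Then $\varphi(a_k)=2a_k^N$, and
$$a_{k'}-a_k=(-1)^k\Big(\frac\pi\zeta+o(1)\Big)a_k^{1+\zeta},\qquad\varphi'(a_k)=-(-1)^k\big(\zeta+o(1)\big)a_k^{N-1-\zeta}.$$
Define
$$t_{k'}:=-\varphi(a_k)-\varphi'(a_k)(a_{k'}-a_k)=\big(\pi-2+o(1)\big)a_k^N.$$
This number is positive for large $k$. Hence the points $x^k=(a_k,0,t_k)$ and $x_+^k=x^{k'}$ lie in $\Omega$ and satisfy (ii).

For $i\ne k$ we have $|a_i-a_k|\ge ca_k^{N/p}$. Since $N/p<Nq=\kappa$, (15) gives (i). The step length is $O(a_k^{N/p})$. So (iii) holds if $Ns+N/p\ge p\kappa$, that is, if $s\ge s_1$. This proves item 2.

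d) *Two limit points.* Let $s\ge pq$. Take the linearly convergent sequence from a) if $q=1$, and the one from b) if $q<1$. In both cases $\delta_k\asymp|H(x^k)|^q$.

Before applying Lemma 4.1, append an unconstrained variable on which $H$ does not depend. Give it the value $0$ in $x^k$ for even $k$, and the value $1$ for odd $k$. Conditions (i) and (ii) persist, and the step length is now $1$. Condition (iii) holds because $|H(x^k)|^s\le|H(x^k)|^{pq}=O(\delta_k^p)$.

Every step is still accepted. The even iterates tend to the origin, and the odd ones tend to $(0,\dots,0,1)$. $\square$

For $s\le0$, the formula for $F(x)=x$ in part a) shows that convergence need not be superlinear. Together with Theorems 3.3 and 4.3, this gives the two regions.

**Corollary 4.4.** *Let $\alpha\in(0,1]$ and $q\in(1/p,1]$, and use $\ell_\infty$ norms. Algorithm 1 is locally superlinearly convergent on every problem satisfying Assumptions 1 to 4 if and only if $0<\eta-\theta<s_1$. Algorithm 2 has this property if and only if $0<\eta-\theta<s_2$.*

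**Remark 2.** The exponent $q$ is usually unknown. Both $s_1$ and $s_2$ decrease to $\alpha/(1+\alpha)$ as $q\downarrow1/p$. Hence, for either algorithm, the choices that work for every $q>1/p$ are exactly $0<\eta-\theta\le\alpha/(1+\alpha)$. For $\alpha=1$, the best of them is $\eta-\theta=1/2$, with order $3/2$.

## 5 The classical parameters

Let $\alpha=1$ and $(\eta,\theta)=(2,1)$, as in [4]. Then
$$s=1,\qquad \nu(s)=2,\qquad s_1=2q-\tfrac12,\qquad s_2=\min\{\tfrac32,\ 3q-1\}.$$
Under Assumptions 1 to 4, the iterates of Algorithm 1 converge locally Q-quadratically if $q>3/4$, and those of Algorithm 2 do so if $q>2/3$. For $1/2<q\le2/3$, the residuals of Algorithm 2 still converge at least linearly.

The counterexamples of Section 4 have limited smoothness, so one might hope for better thresholds with polynomial data. The next two examples rule this out.

We take $\varrho_0=2$. For any other $\varrho_0$, replace $F(x)$ by $F(2x/\varrho_0)$, which only rescales the iterates.

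In both examples $\Omega$ is the nonnegative orthant and $F_i=P_i-t_i$, where the $t_i$ are slack variables. The $P_i$ are polynomials in the remaining variables, which include $a$ and $u$. On $\Omega$ near the origin they satisfy
$$\partial_uP_0=a,\qquad -P_0\le2a^N,\qquad P_i\ge0\quad(i\ge1).$$

These properties imply Assumption 2 at the origin with $q=1-1/N$. Indeed, if $g:=-P_0>0$, then $g\le r(x)$, and increasing $u$ by $g/a\le2g^{1-1/N}$ makes $P_0$ vanish. Now all $P_i$ are nonnegative. Resetting $t_i=P_i$ gives a solution within distance $O(r(x)^{1-1/N})$.

**Example 5.1** (cycles with $q=3/4$). For $x=(a,v,w,u,t_0,t_1,t_2)\in\mathbb R^7_+$, let

$$F(x)=\begin{bmatrix}au+vw-a^4-a^6-t_0\\ 2\big(2a^3-a(v+w)-2u\big)^2+a^2(v-w)^2-t_1\\ 2\big(3a^3-a(v+w)-2u\big)^2+3a^2(v-w)^2-t_2\end{bmatrix}.$$

Here $N=4$. We claim that, for every $0<a\le1/4$, Algorithm 1 alternates between
$$x^0=(a,a^2,0,0,0,0,0)\qquad\text{and}\qquad x^1=(a,0,a^2,0,0,0,0).$$

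We have $F(x^0)=(-a^4-a^6,\ 3a^6,\ 11a^6)$, so $r_0=a^4+a^6$. Write a trial point of $\Omega$ as
$$\big(a(1+D),\ a^2V,\ a^2(1-E),\ a^3U,\ a^4T_0,\ a^6T_1,\ a^6T_2\big),$$
so that $V,U,T_i\ge0$. The linearization of $F$ at $x^0$ takes the value $-(a^6+a^4S_0,\ a^6+a^6S_1,\ a^6+a^6S_2)$ at this point, where
$$\begin{aligned}S_0&=E+(4+6a^2)D-U+T_0,\\ S_1&=2V-6E+8U-22D+T_1,\\ S_2&=2V-14E+16U-70D+T_2.\end{aligned}$$

If the objective of (3) is at most $a^6$, then all $S_i\le0$. Therefore
$$\begin{aligned}0&\ge S_1+6S_0=2V+2U+(2+36a^2)D+6T_0+T_1,\\ 0&\ge S_2+14S_0=2V+2U-(14-84a^2)D+14T_0+T_2.\end{aligned}$$
These inequalities force $D=0$, and then $V=U=T_i=0$. Now $S_0\le0$ and $S_1\le0$ give $E=0$. So the trial point is $x^1$.

At $x^1$ the objective equals $a^6$, because $\mu\|d\|=(a^4+a^6)a^2/2\le a^6$. Hence $x^1$ is the only possible next iterate. The symmetry $v\leftrightarrow w$ proves the claim.

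On the same system, by Theorem 3.3, every run of Algorithm 2 started near the origin stops at a solution or converges Q-quadratically.

**Example 5.2** (linear convergence with $q=2/3$). For $x=(a,u,t_0,t_1)\in\mathbb R^4_+$, let

$$F(x)=\begin{bmatrix}au-a^3-t_0\\ (u-a^2)^2-t_1\end{bmatrix}.$$

Here $N=3$. At $(a,0,0,0)$ with $0<a\le1$ we have $r=a^3$. At the trial point $(a(1+D),u,t_0,t_1)\in\Omega$, the linearization has components
$$L_0=-a^3(1+3D)+au-t_0,\qquad L_1=a^4(1+4D)-2a^2u-t_1.$$
They satisfy
$$-4aL_0-3L_1=a^4+2a^2u+4at_0+3t_1.$$
Thus $\max\{|L_0|,|L_1|\}\ge a^4/(3+4a)$. Equality holds exactly when $u=t_0=t_1=0$ and $D=-(1+a)/(3+4a)$.

For this step, $\mu\|d\|=a^4(1+a)/(6+8a)\le a^4/(3+4a)$. It is therefore the unique solution of (3), and it leads to $(a_+,0,0,0)$ with
$$a_+=\frac{2+3a}{3+4a}\,a.$$

The residual is multiplied by at most $(5/7)^3<1/2$. So, for $\sigma\le1/2$, Algorithm 2 accepts every step. The iterates converge to the origin with $r_{k+1}/r_k\to8/27$.

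## 6 Conclusions and Remarks

We have found the worst-case local behaviour of the pure and the trust-region LP($\eta,\theta$)-Newton methods for all $\eta>\theta$, under the assumptions of [3] with $\alpha\le1$ and $q(1+\alpha)>1$. The Hölder exponent decides whether superlinear convergence is guaranteed, but not its asymptotic order.

The two methods differ for a simple reason. A step can have length of order $r^{pq-s}$. The pure method needs the linearization error of such a step to be small compared with $r$, which gives $s<s_1$. The trust region discards the steps that spoil the residual. It then suffices that the iterates leave the cusp of Proposition 3.1 and that the method be superlinear under the EBC. These two requirements give $s<s_2$.

Our counterexamples use the $\ell_\infty$ norm, and we have not determined whether the regions are larger for Euclidean norms. It would also be of interest to find the regions when Assumption 4 fails, as it may at degenerate solutions of complementarity problems.
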